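# Sharp Limits on Fairness and Stability in Performative Prediction

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a deployed model reshapes its own training data, a fairness intervention can prevent retraining from settling. Jin, Xie, Liu and Zhang showed that retraining with a fairness penalty of strength $\rho$ converges when $\rho=O(1/\epsilon)$, where $\epsilon$ is the sensitivity of the population. We determine the exact worst-case threshold for their group-level penalty when group risks vary in a Lipschitz way with the population. It permits $\rho$ of order $1/\epsilon^2$ under every deployment schema. Since that penalty can remain unfair at every strength, we also give convergent mechanisms whose worst-group risk is within $O(\epsilon^2\min\{d,\log m\})$ of optimal, for $d$ parameters and $m$ groups. We prove that no memoryless retraining rule improves on this order. For two groups, an algorithm with memory removes the restriction on $\rho$ and reaches exact minimax fairness. Its polylogarithmic deployment count is impossible for three groups.

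## 1 Introduction

Borrowers adapt to credit scores, and users leave platforms that serve them badly. **Performative prediction** (Perdomo et al. 2020) describes such feedback by letting the data distribution depend on the deployed model. In its **state-dependent** version, SDPP (Brown et al. 2022), deploying $\theta$ moves a population $\mathcal D$ to $\mathrm T(\theta;\mathcal D)$. A pair that neither retraining nor redeployment changes is called **performative stable** (PS). Repeated risk minimization (RRM) finds one if the loss is $\gamma$-strongly convex and $\beta$-smooth, $\mathrm T$ is $\epsilon$-sensitive, and $\epsilon(1+\beta/\gamma)<1$.

Jin et al. (2024) observed that PS solutions can treat groups very unequally. They proposed Fair-RRM, which retrains with a fairness penalty of strength $\rho$. Their main theorem gives convergence when

$$\epsilon(1+\tilde\beta/\gamma)<1,\qquad \tilde\beta=(2\rho\bar\ell+1)\beta+2\rho\tilde\ell^2, \tag{1}$$

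where $\bar\ell$ and $\tilde\ell$ bound the loss and its gradients. Under $k$-delayed deployment they need $1-\epsilon$ on the right. Condition (1) caps $\rho$ at $O(1/\epsilon)$, and it does not say how close the limit is to the fairest model.

In this paper, we ask how much fairness is compatible with stability. We obtain three answers.

1. **The exact threshold.** The penalty enters the stability condition through $\rho\epsilon^2$ rather than $\rho\epsilon$. Our condition is the same for all deployment schemas, and its constants are optimal (Theorem 5.2).
2. **The optimal fairness level.** Among convergent memoryless rules, the smallest achievable excess worst-group risk has order $\epsilon^2\min\{d,\log m\}$ under weak feedback. We also find the optimal order under strong feedback, where ordinary RRM can diverge (Theorems 5.3 and 5.4).
3. **Every strength for two groups.** A bisection algorithm converges under a condition that does not involve $\rho$ (Theorem 5.5).

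We also show that the convergence theorem of Jin et al. fails for their re-weighting mechanism (Example 4.2), and explain how to reach that mechanism's solutions.

Recent general results do not lift the cap in (1). Farina and Perdomo (2026a,b) compute stable *mixtures* for arbitrary stateless shifts. Their guarantee for a single model, applied to the penalized loss, needs $\epsilon\tilde\beta\le\gamma$. Anagnostides et al. (2026) show that general problems become intractable just beyond this threshold. We get past it by using the structure of fair objectives. Appendix A discusses further related work.

Section 2 fixes the setting, and Section 3 exhibits two limits of the known penalties. Section 4 presents the mechanisms and Section 5 the theorems. Section 6 evaluates the bounds on an example. Proofs are in Appendix B.

## 2 Preliminaries

**Iterative algorithms.** Let $\Theta\subset\mathbb R^d$ be compact and convex with nonempty interior, and let the sample space be compact. Population states form a bounded complete metric space $(\mathfrak D,\mathcal W)$, for example under the Wasserstein distance $\mathcal W_1$.

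A *retraining rule* is any map $G:\mathfrak D\to\Theta$. It generates

$$\theta^{(t+1)}=G(\mathcal D^{(t)}),\qquad \mathcal D^{(t+1)}=\mathrm T^{k_t}(\theta^{(t+1)};\mathcal D^{(t)}), \tag{2}$$

where $\mathrm T^k$ deploys the same model $k$ times. The *conventional* schema has $k_t=1$. We allow arbitrary $k_t\ge1$, which includes the $k$-delayed and delayed schemas. A pair is *stable for $G$* if $\theta=G(\mathcal D)$ and $\mathcal D=\mathrm T(\theta;\mathcal D)$.

**Technical conditions.** Our conditions on the loss are those of Jin et al. The loss $\ell(\theta;z)\in[0,\bar\ell]$ is $\gamma$-strongly convex in $\theta$ and $\tilde\ell$-Lipschitz in each argument. The gradient $\nabla_\theta\ell$ is $\beta$-Lipschitz in each argument.

**Definition 2.1 (Joint sensitivity).** The map $\mathrm T:\Theta\times\mathfrak D\to\mathfrak D$ is $\epsilon$-sensitive if

$$\mathcal W(\mathrm T(\theta;\mathcal D),\mathrm T(\theta';\mathcal D'))\le\epsilon\|\theta-\theta'\|+\epsilon\,\mathcal W(\mathcal D,\mathcal D').$$

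We assume this throughout, with $0<\epsilon<1$, and write $\bar\epsilon=\epsilon/(1-\epsilon)$. The fixed point $\mathcal D_\theta$ of $\mathrm T(\theta;\cdot)$ then satisfies $\mathcal W(\mathcal D_\theta,\mathcal D_{\theta'})\le\bar\epsilon\|\theta-\theta'\|$.

**Lemma 2.2 (Stability and Lipschitz rules).**

(i) Let $G$ be $K$-Lipschitz with $\bar\epsilon K<1$, or equivalently $\chi:=\epsilon(1+K)<1$. Then $G$ has a unique stable pair $(\theta^*,\mathcal D^*)$. Under every schema,

$$\mathcal W(\mathcal D^{(t)},\mathcal D^*)\le\chi^t\,\mathcal W(\mathcal D^{(0)},\mathcal D^*),\qquad \|\theta^{(t+1)}-\theta^*\|\le K\chi^t\,\mathcal W(\mathcal D^{(0)},\mathcal D^*).$$

(ii) Suppose distinct states $\mathcal D^0,\mathcal D^1$ are joined by a geodesic and $\bar\epsilon\|G(\mathcal D^0)-G(\mathcal D^1)\|\ge\mathcal W(\mathcal D^0,\mathcal D^1)$. Then some $\epsilon$-sensitive $\mathrm T$ makes the conventional iteration alternate between them. Another makes both states stable.

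Part (i) is the contraction argument of Perdomo et al. and Brown et al. Part (ii) is the source of our lower bounds for retraining rules.

## 3 Unfairness and instability in SDPP

**Problem formulation.** A state specifies a fraction $p_s$ and a distribution $\mathcal D_s$ for each of $m\ge2$ groups. Write $\mathcal L_s(\theta;\mathcal D)=\mathbb E_{Z\sim\mathcal D_s}\ell(\theta;Z)$. We measure unfairness by the worst-group risk (Hashimoto et al. 2018) and its excess:

$$\mathcal M(\theta;\mathcal D)=\max_s\mathcal L_s(\theta;\mathcal D),\qquad \Gamma(\theta;\mathcal D)=\mathcal M(\theta;\mathcal D)-\min_{\theta'}\mathcal M(\theta';\mathcal D).$$

A group-level analysis must specify how the groups vary with the state.

**Assumption 3.1.** There are $L>0$ and $B,\lambda\ge0$ such that, for all $s$, $\theta$ and states at distance $w$,

$$|\mathcal L_s(\theta;\mathcal D)-\mathcal L_s(\theta;\mathcal D')|\le Lw,\qquad \|\nabla\mathcal L_s(\theta;\mathcal D)-\nabla\mathcal L_s(\theta;\mathcal D')\|\le Bw,\qquad |\log(p_s/p_s')|\le\lambda w.$$

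The last bound is required only for mechanisms that use the fractions. The assumption holds in two standard settings (Appendix B.2).

- **(a) Group-wise distance.** If fractions are fixed and $\mathcal W=\max_s\mathcal W_1(\mathcal D_s,\mathcal D_s')$, then $L=\tilde\ell$, $B=\beta$ and $\lambda=0$. To let fractions move, add $\|p-p'\|_1$ to $\mathcal W$. This leaves $L$ and $B$ unchanged.
- **(b) Pooled distance.** Let $\mathcal W=\mathcal W_1$ on the whole population, as in Jin et al. Suppose samples record their group, different groups are at distance at least $1$, and all states have $p_s\ge p_{\min}>0$. Then $L=\max\{\tilde\ell,\bar\ell\}/p_{\min}$, $B=\max\{\beta,2\tilde\ell\}/p_{\min}$ and $\lambda=1/p_{\min}$.

**Two limits of quadratic penalties.** The group-level and sample-level penalties of Jin et al. minimize

$$\text{GLP: }\ \sum_sp_s(\mathcal L_s+\rho\mathcal L_s^2),\qquad\qquad \text{SLP: }\ \mathbb E_{Z\sim\mathcal D}[\ell+\rho\ell^2].$$

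Take $\ell=(\theta-z)^2$ and $\Theta=[0,1]$, with group $a$ at $z=1$ and group $b$ at $z=0$. The two penalties coincide in this example.

**Proposition 3.2 (Unfairness at every strength).** If $p_a=1/9$, the penalized minimizer has $\Gamma>7/36$ and $\mathcal L_a-\mathcal L_b>1/3$ for every $\rho\ge0$.

**Proposition 3.3 (Vanishing groups).** The transition $p_a\leftarrow\epsilon\theta$ is $\epsilon$-sensitive in the pooled distance. If $\epsilon(1+2\rho)>1$, the penalized rule has at least two stable pairs.

Proposition 3.2 shows that small $\Gamma$ requires a different mechanism. Proposition 3.3 shows that pooled sensitivity alone cannot take these penalties beyond $\rho=O(1/\epsilon)$, so a condition such as Assumption 3.1 is necessary.

## 4 Finding Fair-PS solutions

### 4.1 Fair-PS solutions

**Definition 4.1.** A *Fair-PS solution* of a fairness mechanism is a stable pair of its retraining rule.

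For a rule that minimizes a fair objective, this is the notion of Jin et al.

### 4.2 Lagged re-weighting can fail to converge

The third mechanism of Jin et al. starts with one round of ordinary risk minimization. Afterwards it gives group $s$ a weight proportional to $p_s(1+\rho\mathcal L_s)$, with $\mathcal L_s$ evaluated at the previous model.

**Example 4.2.** Let $\ell=(\theta-z)^2$ and $\Theta=[-1,1]$, with groups at $1$ and $-1$. Let $\mathrm T$ always return equal fractions. This map is $\epsilon$-sensitive for every $\epsilon$, so the hypothesis of their convergence theorem holds. After the first round,

$$\theta^{(t+1)}=\frac{-2\rho\,\theta^{(t)}}{1+\rho+\rho(\theta^{(t)})^2}.$$

With $\rho=4/3$ and initial fractions $(3/4,1/4)$, the iterates are $\tfrac12,-\tfrac12,\tfrac12,\dots$

Their contraction argument omits the dependence of the weights on the previous model. However, fixed points of re-weighting satisfy exactly the first-order condition of GLP with strength $\rho/2$. Our results for GLP therefore provide a way to reach them.

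### 4.3 Mechanisms with optimal fairness

**Tilted group risk (TILT).** We apply the log-sum-exp objective (Nesterov 2005; Li et al. 2021) to the group risks, ignoring group sizes:

$$G(\mathcal D)=\arg\min_\theta\ \frac1\rho\log\sum_s e^{\rho\mathcal L_s(\theta;\mathcal D)}.$$

**Gibbs mean (GIBBS).** We average the models of small worst-group risk:

$$G(\mathcal D)=\frac{\int_\Theta\theta\, e^{-\rho\mathcal M(\theta;\mathcal D)}\,d\theta}{\int_\Theta e^{-\rho\mathcal M(\theta;\mathcal D)}\,d\theta}.$$

Both rules deploy a single deterministic model.

**Comparison & discussion.** A penalty makes the gradient more sensitive to the data, and (1) charges for this in full. But the penalty also adds curvature in the same directions. Suppose a change of model alters a group's risk by $y$, and a change of population alters it by $\xi$. The destabilizing term is then proportional to $-\rho(y+\xi)y$, which is at most $\rho\xi^2/4$. This is why $\rho\epsilon^2$ governs stability.

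## 5 Theoretical analysis

> **Algorithm 1: Fair-RRM (Jin et al. 2024).** Select a fair rule $G$ and a deployment schema, and iterate (2).

Let $\underline\ell\ge0$ be a lower bound on the group risks, or on individual losses in the case of SLP. The value $0$ is always allowed. Each mechanism has two parameters:

| Mechanism | $\kappa$ | $\hat B$ |
|---|---|---|
| GLP | $2\rho/(1+2\rho\underline\ell)$ | $B+\lambda\tilde\ell$ |
| SLP, with $\mathcal W$ the pooled $\infty$-Wasserstein distance and $L:=\tilde\ell$ | $2\rho/(1+2\rho\underline\ell)$ | $\beta$ |
| TILT | $\rho$ | $B$ |
| GIBBS | $4\rho$ | $0$ |

Assumption 3.1 is in force except for SLP. GIBBS uses only its first bound.

**Proposition 5.1 (Sensitivity of fair rules).** Each of these rules is Lipschitz with constant

$$K=\frac{\hat B+\sqrt{\hat B^2+\gamma\kappa L^2}}{2\gamma}.$$

**Theorem 5.2 (Sharp convergence of Fair-RRM).**

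(i) Suppose

$$\hat B\,\bar\epsilon+\frac{\kappa}{4}L^2\bar\epsilon^2<\gamma. \tag{3}$$

Then there is a unique Fair-PS solution. Under every schema, Algorithm 1 converges to it linearly with factor $\epsilon(1+K)<1$ per round.

(ii) For GLP and TILT, take any parameter values with $\lambda=0$ for which the left side of (3) exceeds $\gamma$. Then Algorithm 1 cycles on some instance with these parameters, two groups and $d=1$. On another such instance the Fair-PS solution is not unique.

To compare with (1), consider GLP in setting (a) with $\underline\ell=0$. The two conditions read

$$\text{(1): }\ \beta\bar\epsilon+2\rho(\bar\ell\beta+\tilde\ell^2)\,\bar\epsilon<\gamma,\qquad\qquad \text{(3): }\ \beta\bar\epsilon+\tfrac12\rho\,\tilde\ell^2\,\bar\epsilon^2<\gamma.$$

The first forces $\bar\epsilon<1$, because $\beta\ge\gamma$, and so it implies the second. The admissible range of $\rho$ grows by a factor of at least $4/\bar\epsilon$. In setting (b), the range also grows from order $1/\epsilon$ to order $1/\epsilon^2$ as $\epsilon\to0$, with constants depending on $p_{\min}$.

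If $\underline\ell>0$ and $\hat B\bar\epsilon+L^2\bar\epsilon^2/(4\underline\ell)<\gamma$, then GLP converges for *every* $\rho$.

**Fairness guarantee.** The natural unit of unfairness is

$$U=L^2\bar\epsilon^2/\gamma.$$

**Theorem 5.3 (Fairness of the limit).** In each case below, Algorithm 1 converges linearly under every schema to a unique Fair-PS solution $(\theta^*,\mathcal D^*)$. Write $\Gamma^*=\Gamma(\theta^*;\mathcal D^*)$.

(i) If $B\bar\epsilon\le\gamma/2$, TILT with $\rho=1/U$ gives $\Gamma^*\le U\log m$.

(ii) For every $B$ and every $\epsilon<1$, GIBBS with $\rho=1/(2U)$ gives $\Gamma^*\le2dU$.

In both cases the solution also competes with every model on that model's own long-run population:

$$\mathcal M(\theta^*;\mathcal D^*)\le\min_\theta\mathcal M(\theta;\mathcal D_\theta)+2\Gamma^*+U.$$

In setting (a), the hypothesis of (i) follows from the standing assumption $\epsilon(1+2\beta/\gamma)<1$ of Jin et al. Part (ii) has a version that needs neither group labels nor Assumption 3.1, and a version for mildly nonconvex objectives (Appendix B.6).

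**Optimality.** Call a rule *$\delta$-reliable* if, for every $\epsilon$-sensitive $\mathrm T$ and every initial state, the conventional iteration converges to a pair with $\Gamma\le\delta$. The rule may depend on the loss and on $\epsilon$, but not on $\mathrm T$. This covers Fair-RRM with any objective computed from the current population, convex or not.

**Theorem 5.4 (No rule is fairer).** Fix $d,m,\gamma,L,B,\epsilon$.

(i) On some loss and state space with these parameters, every $\delta$-reliable rule has $\delta\ge\frac1{32}U\min\{d,\lfloor\log_2m\rfloor\}$.

(ii) If $B\bar\epsilon\ge2\gamma$, the same holds with $\delta\ge\frac1{64}Ud$.

Up to absolute constants, the best worst-case value of $\delta$ is therefore

$$U\min\{d,\log m\}\quad\text{if }B\bar\epsilon\le\gamma/2,\qquad\qquad Ud\quad\text{if }B\bar\epsilon\ge2\gamma.$$

**Every strength for two groups.** An algorithm with memory can avoid these limits. Let the groups be $a,b$. Let $G$ be GLP, TILT, or the minimax rule $G(\mathcal D)=\arg\min_\theta\mathcal M(\theta;\mathcal D)$. For $q\in[0,1]$, set

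$$G_q(\mathcal D)=\arg\min_\theta\ q\mathcal L_a(\theta;\mathcal D)+(1-q)\mathcal L_b(\theta;\mathcal D).$$

With all risks evaluated at $(G_q(\mathcal D);\mathcal D)$, define $R(q,\mathcal D)=Q-q$, where

$$Q=\begin{cases}p_a(1+2\rho\mathcal L_a)\big/\sum_sp_s(1+2\rho\mathcal L_s)&\text{for GLP},\\ e^{\rho\mathcal L_a}\big/\sum_se^{\rho\mathcal L_s}&\text{for TILT},\\ \min\{1,\max\{0,\,q+\mathcal L_a-\mathcal L_b\}\}&\text{for minimax}.\end{cases}$$

Put $\chi_0=\epsilon(1+B/\gamma)$ and $C=(\kappa+2)(L+\tilde\ell B/\gamma)+\lambda$. Here we take $\lambda=0$ for TILT and $\kappa=\lambda=0$ for minimax. Let $\eta_n=C\chi_0^n\operatorname{diam}\mathfrak D$.

> **Algorithm 2: Fair bisection.** Start with $[q^-,q^+]=[0,1]$ and repeat the following stage.
> 1. Set $q=(q^-+q^+)/2$ and $n=0$.
> 2. Repeat $\theta\leftarrow G_q(\mathcal D)$, $\mathcal D\leftarrow\mathrm T(\theta;\mathcal D)$, $n\leftarrow n+1$, until $|R(q,\mathcal D)|>\eta_n$.
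> 3. If $R(q,\mathcal D)>0$, set $q^-=q$. Otherwise set $q^+=q$.

**Theorem 5.5 (No restriction on $\rho$).** Let $m=2$ and $\epsilon(1+B/\gamma)<1$. Let $G$ be GLP or TILT with any $\rho>0$, or the minimax rule.

(i) The iterates of Algorithm 2 converge to a Fair-PS solution of $G$.

(ii) For $\delta\in(0,1)$, there is $N=O(\log\frac{2+\rho}{\delta})$ with the following property. Freeze $q$ once a stage has lasted $N$ rounds without ending, or once stage $N$ has chosen its midpoint. This takes at most $N^2$ deployments. The iterates then converge with factor $\chi_0$ to a pair satisfying

$$\mathcal D=\mathrm T(\theta;\mathcal D),\qquad\|\theta-G(\mathcal D)\|\le\delta. \tag{4}$$

For minimax, $N=O(\log\frac2\delta)$. The hidden constants depend only on $\gamma,L,B,\lambda,\bar\ell,\tilde\ell,\epsilon$ and $\operatorname{diam}\mathfrak D$.

In setting (a), this is exactly the condition for RRM without fairness. At a minimax solution, either the two groups have equal risk or the model minimizes the risk of the worse-off group.

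**Proposition 5.6 (Three groups).** Let $m=3$, $d=2$, $B=0$, and fix any $\gamma,L,\epsilon$. Every deterministic algorithm that finds a model $\theta$ for which $(\theta,\mathcal D_\theta)$ satisfies (4) for the minimax rule needs $\Omega(1/\delta)$ deployments in the worst case.

## 6 Numerical illustration

We evaluate the bounds for $\ell=(\theta-z)^2$ with $\theta,z\in[0,1]$, in setting (a). Here $\gamma=\beta=\tilde\ell=2$ and $\bar\ell=1$. The entries come from the formulas above, and no experiments were run.

| $\bar\epsilon$ | GLP under (1) | GLP under (3) | $\Gamma^*$ for TILT, $m=2$ |
|---|---|---|---|
| $0.25$ | $\rho<0.5$ | $\rho<12$ | $\le0.087$ |
| $0.1$ | $\rho<1.5$ | $\rho<90$ | $\le0.014$ |
| $0.01$ | $\rho<16.5$ | $\rho<9900$ | $\le0.00014$ |

By Proposition 3.2, GLP can have $\Gamma>0.19$ in every row, whatever its strength.

## 7 Conclusions & limitations

Stable retraining costs an amount of worst-group risk that is quadratic in the sensitivity. For two groups, memory removes this cost.

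Our results use exact population risks, and GIBBS requires the mean of a log-concave distribution. The improvement for SLP needs $\infty$-Wasserstein sensitivity. Theorem 5.4 concerns deterministic memoryless rules, and it leaves the optimal order open when $\gamma/2<B\bar\epsilon<2\gamma$. General nonconvex losses also remain open.

## Appendix A. Related works

**Performative prediction.** Khorsandi et al. (2024) prove tightness of RRM rates and accelerate retraining with past datasets. Hardt (2026) uses regularization to control strong feedback in the presence of a stable signal. Wood and Dall'Anese (2022) study decision-dependent saddle points, requiring sensitivity times smoothness to lie below the modulus of strong convexity and concavity. The saddle form of TILT has concavity modulus of order $1/\rho$, so that condition again gives $\rho=O(1/\epsilon)$.

**Fair and robust retraining.** Jin et al. (2024) is the closest work. Peet-Pare et al. (2022) and Wang et al. (2026) prove convergence through the smoothness constants of a robust objective. Xue and Sun (2024) use tilting to seek performative optima rather than stable points.

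**Techniques we borrow.** The stability of strongly log-concave Gibbs measures is used in private optimization (Gopi et al. 2022). The $d/\rho$ error bound goes back to Kalai and Vempala (2006). Logarithmic lower bounds for smoothing a maximum appear in Epasto et al. (2020) and Samakhoana and Grimmer (2025). Our lower bound concerns retraining rules and uses hypercube averaging in the style of Assouad's lemma. Proposition 5.6 adapts the fixed-point encoding of Anagnostides et al. (2026) to arbitrarily weak feedback.

## Appendix B. Proofs for the theoretical results

### B.1 Proof of Lemma 2.2

(i) The map $\mathcal D\mapsto\mathrm T(G(\mathcal D);\mathcal D)$ is a $\chi$-contraction, so it has a unique fixed point $\mathcal D^*$. Set $\theta^*=G(\mathcal D^*)$.

Let $w_0=\mathcal W(\mathcal D^{(t)},\mathcal D^*)$, and let $w_j$ be the distance to $\mathcal D^*$ after $j$ deployments of $\theta^{(t+1)}$. Then $\|\theta^{(t+1)}-\theta^*\|\le Kw_0$ and $w_{j+1}\le\epsilon Kw_0+\epsilon w_j$. Induction gives $w_j\le\chi w_0$ for all $j\ge1$.

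(ii) Let $w=\mathcal W(\mathcal D^0,\mathcal D^1)$. Parametrize the geodesic so that $\mathcal W(\mathcal D^\tau,\mathcal D^{\tau'})=|\tau-\tau'|w$. For $j\in\{0,1\}$, define

$$\mathrm T_j(\theta;\mathcal D)=\mathcal D^\tau,\qquad \tau=\min\Big\{1,\ \frac\epsilon w\big(\|\theta-G(\mathcal D^j)\|+\mathcal W(\mathcal D,\mathcal D^j)\big)\Big\}.$$

This map is $\epsilon$-sensitive. At $(G(\mathcal D^j),\mathcal D^j)$ we have $\tau=0$. At $(G(\mathcal D^{1-j}),\mathcal D^{1-j})$ we have $\tau=1$, because $\epsilon(1/\bar\epsilon+1)=1$. Thus $\mathrm T_1$ swaps the two states and $\mathrm T_0$ fixes both. ∎

### B.2 Assumption 3.1 and Propositions 3.2 and 3.3

Setting (a) follows from Kantorovich–Rubinstein duality.

For setting (b), let $f$ be $c$-Lipschitz with oscillation at most $M$ on the samples of group $s$. The function $(f-\mathbb E_{\mathcal D_s'}f)\mathbf 1_{\{\text{group }s\}}$ is $\max\{c,M\}$-Lipschitz on the whole sample space. Its mean is $0$ under $\mathcal D'$ and $p_s(\mathbb E_{\mathcal D_s}f-\mathbb E_{\mathcal D_s'}f)$ under $\mathcal D$. Duality with $f=\ell(\theta;\cdot)$ gives $L$. Duality with $f=\langle v,\nabla\ell(\theta;\cdot)\rangle$, for unit vectors $v$, gives $B$. The group indicator is $1$-Lipschitz, so $|p_s-p_s'|\le\mathcal W_1$, which gives $\lambda$.

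For the two propositions, half the derivative of the penalized objective at $p_a=p$ is

$$\psi(\theta,p)=(1-p)(\theta+2\rho\theta^3)-p\big(1-\theta+2\rho(1-\theta)^3\big).$$

It increases in $\theta$, and $\psi(1/3,1/9)=2/9>0$. So for $p=1/9$ the minimizer has $\theta<1/3$. Hence $\Gamma=(1-\theta)^2-1/4>7/36$ and $\mathcal L_a-\mathcal L_b=1-2\theta>1/3$.

For Proposition 3.3, the pooled distance is $|p-p'|$, so the transition is $\epsilon$-sensitive. The pair $\theta=p=0$ is stable. The function $\psi(\theta,\epsilon\theta)/\theta$ tends to $1-\epsilon(1+2\rho)<0$ as $\theta\downarrow0$ and equals $1-\epsilon>0$ at $\theta=1$. A zero between them gives a second stable pair. ∎

### B.3 Proof of Proposition 5.1 for GLP, SLP and TILT

**Lemma B.1.** Let $\phi$ be $C^2$ on a compact interval $I$, with $\phi'>0$ and $0\le\phi''\le\kappa\phi'$. On a common probability space, for $j=0,1$, let $\pi^j>0$ be a bounded random weight. Let $f^j:\Theta\to I$ be a random $C^1$ function that is $\gamma$-strongly convex and $\tilde\ell$-Lipschitz. Suppose that almost surely, everywhere on $\Theta$,

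$$|f^1-f^0|\le Lw,\qquad\|\nabla f^1-\nabla f^0\|\le Bw,\qquad|\log(\pi^1/\pi^0)|\le\lambda w.$$

Then the minimizers $\theta^j$ of $\mathbb E[\pi^j\phi(f^j(\theta))]$ satisfy $\|\theta^1-\theta^0\|\le Kw$, where $K$ is as in Proposition 5.1 with $\hat B=B+\lambda\tilde\ell$.

*Proof.* The objectives are strictly convex, so the minimizers are unique. Put

$$x=\|\theta^1-\theta^0\|,\qquad y=f^0(\theta^1)-f^0(\theta^0),\qquad v^j=\pi^j\phi'(f^j(\theta^j)),\qquad V^j=\mathbb Ev^j.$$

*Step 1: optimality.* The first-order conditions are $\mathbb E[v^j\langle\nabla f^j(\theta^j),\theta^{1-j}-\theta^j\rangle]\ge0$. With strong convexity they give

$$\mathbb E[v^0y]\ge\tfrac\gamma2x^2V^0,\qquad\mathbb E\big[v^1(f^1(\theta^0)-f^1(\theta^1))\big]\ge\tfrac\gamma2x^2V^1.$$

Since $f^1-f^0$ is $Bw$-Lipschitz, $f^1(\theta^0)-f^1(\theta^1)\le-y+Bwx$. Adding the two inequalities yields

$$\tfrac\gamma2x^2(V^0+V^1)\le BwxV^1-\mathbb E[(v^1-v^0)y]. \tag{5}$$

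*Step 2: change of weights.* The derivative of $\log\phi'$ lies in $[0,\kappa]$. By the mean value theorem,

$$h:=\log(v^1/v^0)=\kappa'(y+\xi)+\sigma,$$

where $\kappa'\in[0,\kappa]$, $\xi=f^1(\theta^1)-f^0(\theta^1)$ and $\sigma=\log(\pi^1/\pi^0)$. We have $|\xi|\le Lw$, $|\sigma|\le\lambda w$ and $|y|\le\tilde\ell x$. Using $-(y+\xi)y\le\xi^2/4$, we obtain

$$-hy\le\tfrac\kappa4L^2w^2+\lambda\tilde\ell wx,\qquad|h|\le H:=\kappa(\tilde\ell x+Lw)+\lambda w.$$

Also $v^1-v^0=v^0he^\zeta$ for some $|\zeta|\le H$, and $e^{-H}V^0\le V^1\le e^HV^0$. Substituting into (5) and dividing by $e^{-H}V^0$ gives

$$\gamma x^2\le e^{2H}\big(\hat Bwx+\tfrac\kappa4L^2w^2\big).$$

The number $K$ is the largest root of $\gamma K^2=\hat BK+\kappa L^2/4$, and $e^{2H}\ge1$. Therefore

$$x\le e^{2H}Kw. \tag{6}$$

*Step 3: subdivision.* Interpolate by $f^\tau=(1-\tau)f^0+\tau f^1$ and $\pi^\tau=(\pi^0)^{1-\tau}(\pi^1)^\tau$. The problems at $\tau=i/n$ and $\tau=(i+1)/n$ satisfy the hypotheses with $w/n$ in place of $w$. Let $x_i,H_i$ be the corresponding quantities.

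Since $x_i\le\operatorname{diam}\Theta$, the $H_i$ are bounded uniformly in $i$ and $n$. Then (6) gives $x_i=O(1/n)$, so $H_i=O(1/n)$ uniformly in $i$. Applying (6) again and summing gives $x\le e^{O(1/n)}Kw$. Let $n\to\infty$. ∎

We apply the lemma with $w=\mathcal W(\mathcal D,\mathcal D')$.

- For GLP, draw a group $s$ uniformly. Let $f^j$ and $\pi^j$ be its risk and fraction in the two states, and take $\phi(u)=u+\rho u^2$ on $[\underline\ell,\bar\ell]$.
- For TILT, use the same $f^j$ with $\pi^j=1$ and $\phi(u)=e^{\rho u}$.
- For SLP, draw $(Z^0,Z^1)$ from a coupling with $\|Z^0-Z^1\|\le w$ almost surely. Take $f^j=\ell(\cdot;Z^j)$, $\pi^j=1$ and $\phi(u)=u+\rho u^2$. ∎

### B.4 Proof of Proposition 5.1 for GIBBS

We use the following inequality of Brascamp and Lieb (1976). If a probability density on $\mathbb R^d$ equals $e^{-\alpha\|\theta\|^2/2}$ times a log-concave function, then $\operatorname{Var}\langle v,\theta\rangle\le1/\alpha$ for every unit vector $v$.

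**Lemma B.2.** Let $F,F'$ be continuous $\gamma$-strongly convex functions on $\Theta$. Let $\mu_F$ have density proportional to $e^{-\rho F}$ on $\Theta$, and let $\bar\theta_F$ be its mean. Then

$$\|\bar\theta_F-\bar\theta_{F'}\|\le\sqrt{\rho/\gamma}\,\|F-F'\|_\infty,\qquad F(\bar\theta_F)\le\mathbb E_{\mu_F}F\le\min F+d/\rho.$$

*Proof.* The function $F_\tau=(1-\tau)F+\tau F'$ is $\gamma$-strongly convex. For a unit vector $v$,

$$\frac{d}{d\tau}\langle v,\bar\theta_{F_\tau}\rangle=-\rho\operatorname{Cov}_{\mu_{F_\tau}}\big(\langle v,\theta\rangle,\,F'-F\big).$$

By Cauchy–Schwarz and Brascamp–Lieb, this has absolute value at most $\rho(\rho\gamma)^{-1/2}\|F-F'\|_\infty$. Integrating over $\tau$ proves the first claim.

For the second, translate so that $F$ has minimum $0$ at the origin. Then

$$t^d\int_\Theta e^{-tF(\theta)}\,d\theta=\int_{t\Theta}e^{-tF(y/t)}\,dy.$$

By convexity, $t\Theta$ grows with $t$ and $tF(y/t)$ is nonincreasing in $t$. So the expression is nondecreasing. Its logarithmic derivative at $t=\rho$ is $d/\rho-\mathbb E_{\mu_F}F$, which is therefore nonnegative. Jensen's inequality completes the proof. ∎

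The function $\mathcal M$ is $\gamma$-strongly convex in $\theta$ and $L$-Lipschitz in the state. Thus GIBBS has Lipschitz constant $L\sqrt{\rho/\gamma}$, which equals $K$ for $\kappa=4\rho$ and $\hat B=0$. ∎

### B.5 Proof of Theorem 5.2

(i) The roots of $\gamma x^2-\hat Bx-\kappa L^2/4$ are $K$ and a nonpositive number. Hence $K<1/\bar\epsilon$ exactly when this polynomial is positive at $1/\bar\epsilon$, which is (3). Apply Lemma 2.2(i).

(ii) Let $\phi$ be as in B.3. Choose $0<L'<L$ and $c>\underline\ell$, and put $\kappa'=\phi''(c)/\phi'(c)$. If $L'$ and $c$ are close enough to $L$ and $\underline\ell$, then $B\bar\epsilon+\kappa'L'^2\bar\epsilon^2/4>\gamma$.

Set $g=L'\bar\epsilon/2$. Take two groups $s=\pm1$ of equal size, with loss

$$\ell(\theta;s,z)=c+\tfrac\gamma2\theta^2+B\theta z+s(g\theta+L'z),\qquad\theta,z\in[-r,r].$$

In state $z$, both groups are concentrated at $z$, and $\mathcal W=|z-z'|$. For small $r$, we have $\ell\ge\underline\ell$ and $L'+Br\le L$, so Assumption 3.1 holds.

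The first-order condition is $\sum_s\phi'(\ell(\theta;s,z))(\gamma\theta+Bz+sg)=0$. It holds at $\theta=z=0$, and the implicit function theorem gives

$$|G'(0)|=\frac{B+\kappa'gL'}{\gamma+\kappa'g^2}.$$

This exceeds $1/\bar\epsilon$, because

$$\bar\epsilon(B+\kappa'gL')-\gamma-\kappa'g^2=B\bar\epsilon+\tfrac14\kappa'L'^2\bar\epsilon^2-\gamma>0.$$

Apply Lemma 2.2(ii) to the state $0$ and a nearby state. ∎

### B.6 Proof of Theorem 5.3, and two extensions

In case (i), the left side of (3) is at most $\gamma/2+\gamma/4$. The TILT objective lies between $\mathcal M$ and $\mathcal M+(\log m)/\rho$, so $\Gamma^*\le U\log m$.

In case (ii), the left side of (3) equals $\gamma/2$. Lemma B.2 gives $\Gamma^*\le d/\rho=2dU$.

For the last claim, we adapt the comparison of stable and optimal points in Perdomo et al. (2020). Let $\hat\theta$ minimize $\mathcal M(\cdot;\mathcal D^*)$. Strong convexity gives $\|\theta^*-\hat\theta\|\le\sqrt{2\Gamma^*/\gamma}$. For any $\theta$, with $x=\|\theta-\hat\theta\|$,

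$$\begin{aligned}\mathcal M(\theta;\mathcal D_\theta)&\ge\mathcal M(\theta;\mathcal D^*)-L\bar\epsilon\|\theta-\theta^*\|\\&\ge\mathcal M(\theta^*;\mathcal D^*)-\Gamma^*+\tfrac\gamma2x^2-L\bar\epsilon x-\sqrt{2\Gamma^*U}.\end{aligned}$$

Now use $\frac\gamma2x^2-L\bar\epsilon x\ge-U/2$ and $\sqrt{2\Gamma^*U}\le\Gamma^*+U/2$. ∎

**Without group labels.** The proof for GIBBS uses only that $\mathcal M$ is continuous, strongly convex in $\theta$ and Lipschitz in the state. For $\alpha\in(0,1]$, replace it by the conditional value at risk

$$\sup_{0\le\xi\le1/\alpha,\ \mathbb E\xi=1}\mathbb E_{\mathcal D}[\xi\ell]\;=\;\min_c\Big\{c+\tfrac1\alpha\mathbb E_{\mathcal D}(\ell-c)_+\Big\}.$$

The left form is Lipschitz and $\gamma$-strongly convex in $\theta$, and it bounds the risk of every group of fraction at least $\alpha$. The right form is $(\tilde\ell/\alpha)$-Lipschitz in the pooled $\mathcal W_1$. So Theorem 5.3(ii) holds for this objective with $L=\tilde\ell/\alpha$, under pooled sensitivity alone.

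**Mild nonconvexity.** Suppose $\mathcal M$ is $L$-Lipschitz in the state. Instead of convexity, assume each state has a continuous $\gamma$-strongly convex $F$ with $F\le\mathcal M\le F+\omega$. This property survives interpolation between two objectives, and it gives $\mu_{\mathcal M}\le e^{\rho\omega}\mu_F$, as in the Holley–Stroock perturbation argument.

The bounds on $\operatorname{Var}\langle v,\theta\rangle$ and $\mathbb E(F-\min F)$ in Lemma B.2 therefore grow by a factor of at most $e^{\rho\omega}$. Hence $K^2\le e^{\rho\omega}L^2\rho/\gamma$ and $\Gamma^*\le\omega+e^{\rho\omega}d/\rho$. With $\rho=1/(\omega+3U)$ we get $\bar\epsilon^2K^2\le e/3<1$. So GIBBS converges linearly, with $\Gamma^*\le\omega+ed(\omega+3U)$.

### B.7 Proof of Theorem 5.4

Let $G$ be $\delta$-reliable. Constant transition maps show that $\Gamma(G(\mathcal D);\mathcal D)\le\delta$ at every state.

In each case we take $\Theta=[-r,r]^d$ and construct a geodesic state space. It contains states $\mathcal D^u$, for $u\in\{\pm r\}^k$ with $k\le d$, that have two properties:

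- The minimizer of $\mathcal M(\cdot;\mathcal D^u)$ is $(u,0)$.
- If $u,u'$ differ in one coordinate, then $\mathcal W(\mathcal D^u,\mathcal D^{u'})=r\bar\epsilon$.

Suppose $u,u'$ differ only in coordinate $i$. Since $G$ never cycles, Lemma 2.2(ii) gives $\|G(\mathcal D^u)-G(\mathcal D^{u'})\|<r$. As $|u_i-u_i'|=2r$,

$$|G_i(\mathcal D^u)-u_i|+|G_i(\mathcal D^{u'})-u_i'|>r.$$

The mean of the two squared errors thus exceeds $r^2/4$. Averaging over $u$ and summing over $i\le k$, we find a vertex with $\|G(\mathcal D^u)-(u,0)\|^2\ge kr^2/4$. Strong convexity gives

$$\delta\ge k\gamma r^2/8. \tag{7}$$

In both constructions, fractions are fixed and the constant $c$ makes the loss nonnegative.

*Construction for (i).* Let $k=\min\{d,\lfloor\log_2m\rfloor\}$, $g=L\bar\epsilon/2$ and $r=g/\gamma$. Label the groups by all vectors $s\in\{\pm1\}^k$, repeating labels if $m>2^k$. Set

$$\ell(\theta;s,z)=c+\tfrac\gamma2\|\theta\|^2+g\sum_{i\le k}s_i\theta_i+Lz.$$

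For $u\in[-r,r]^k$, the state $\mathcal D^u$ places group $s$ at $z=-g\langle s,u\rangle/L$. The group-wise distance is $g\|u-u'\|_1/L$. So segments are geodesics, and adjacent vertices are at distance $2rg/L=r\bar\epsilon$. Assumption 3.1 holds even with $B=0$. Moreover,

$$\mathcal M(\theta;\mathcal D^u)=c+\tfrac\gamma2\|\theta\|^2+g\sum_{i\le k}|\theta_i-u_i|.$$

This is minimized at $(u,0)$, because $\gamma|u_i|\le g$. Since $\gamma r^2=U/4$, (7) gives $\delta\ge kU/32$.

*Construction for (ii).* Let $k=d$, $B'=2\gamma/\bar\epsilon\le B$, $r=L/(\sqrt2B')$ and $A=d\gamma r/B'$. All groups share one distribution on $\{\pm Ae_1,\dots,\pm Ae_d\}$. States are all such distributions under $\mathcal W_1$, and mixtures give geodesics. Set

$$\ell(\theta;z)=c+\tfrac\gamma2\|\theta\|^2-B'\langle\theta,z\rangle.$$

Distinct sample points are at least $\sqrt2A$ apart, and their losses differ by at most $2B'rA=\sqrt2AL$. The gradient is $B'$-Lipschitz in $z$. So Assumption 3.1 holds.

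Let $\mathcal D^u$ be uniform on $\{A\operatorname{sign}(u_i)e_i\}_{i\le d}$. Its mean is $\gamma u/B'$, so the risk is minimized at $u$. Adjacent states are at distance $2A/d=r\bar\epsilon$. Since $\gamma r^2=U/8$, (7) gives $\delta\ge dU/64$. ∎

### B.8 Proof of Theorem 5.5

*Step 1: fixed weights.* Adding the first-order conditions of two weighted problems and using strong convexity gives

$$\|G_q(\mathcal D)-G_{q'}(\mathcal D')\|\le\big(B\,\mathcal W(\mathcal D,\mathcal D')+2\tilde\ell|q-q'|\big)/\gamma. \tag{8}$$

By Lemma 2.2, $G_q$ has a unique stable pair $(\theta^q,\mathcal D^q)$, approached with factor $\chi_0$. By (8), for every state $\mathcal D$,

$$\mathcal W\big(\mathrm T(G_q(\mathcal D);\mathcal D),\mathcal D^{q'}\big)\le\chi_0\,\mathcal W(\mathcal D,\mathcal D^{q'})+\tfrac{2\epsilon\tilde\ell}{\gamma}|q-q'|. \tag{9}$$

Taking $\mathcal D=\mathcal D^q$ shows that $\mathcal D^q$ is Lipschitz in $q$. By (8), so is $\theta^q$. Neither constant depends on $\rho$.

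*Step 2: the sign test.* Each $\mathcal L_s(G_q(\mathcal D);\mathcal D)$ is $(L+\tilde\ell B/\gamma)$-Lipschitz in $\mathcal D$. For GLP and TILT, $Q$ is the logistic function of $\log(\pi_a\phi'(\mathcal L_a))-\log(\pi_b\phi'(\mathcal L_b))$, with $\pi,\phi$ as in B.3. The logistic function is $\frac14$-Lipschitz and $\log\phi'$ is $\kappa$-Lipschitz. For minimax, clipping is $1$-Lipschitz. In all cases $R(q,\cdot)$ is therefore $C$-Lipschitz.

Let $h(q)=R(q,\mathcal D^q)$. The same bounds and Step 1 show that $h$ is Lipschitz with constant $C'=O(1+\kappa)$. Since $Q\in[0,1]$, we have $h(0)\ge0\ge h(1)$.

After $n$ rounds of a stage, $|R(q,\mathcal D)-h(q)|\le\eta_n$. So when a stage ends, $R(q,\mathcal D)$ has the sign of $h(q)$. The algorithm thus maintains $h(q^-)\ge0\ge h(q^+)$.

*Step 3: a small residual gives an approximate solution.* Let $x=\|\theta^q-G(\mathcal D^q)\|$.

For GLP and TILT, put $y_s=\mathcal L_s(G(\mathcal D^q);\mathcal D^q)-\mathcal L_s(\theta^q;\mathcal D^q)$. Optimality of $G(\mathcal D^q)$ and convexity of $\phi$ give $Qy_a+(1-Q)y_b\le0$. Optimality of $\theta^q$ gives $qy_a+(1-q)y_b\ge\gamma x^2/2$. Subtracting and using $|y_s|\le\tilde\ell x$, we get

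$$x\le4\tilde\ell\,|h(q)|/\gamma. \tag{10}$$

For minimax, assume by symmetry that $\Delta=\mathcal L_a-\mathcal L_b\ge0$ at $(\theta^q;\mathcal D^q)$. Then $h(q)=\min\{\Delta,1-q\}$. The minimum of the $q$-weighted risk is at most $\min\mathcal M$, so

$$\tfrac\gamma2x^2\le\Gamma(\theta^q;\mathcal D^q)\le(1-q)\Delta\le\max\{1,\bar\ell\}\,|h(q)|. \tag{11}$$

In particular, every zero of $h$ gives a Fair-PS solution.

*Step 4: proof of (i).* If a stage never ends, then $|h(q)|\le2\eta_n$ for all $n\ge1$. So $h(q)=0$, and the iterates converge to $(\theta^q,\mathcal D^q)$.

Otherwise, the intervals shrink to a point $q^*$, and $h(q^*)=0$ by continuity. Inequality (9) with $q'=q^*$ is a contraction with an additive term tending to zero. Hence $\mathcal D^{(t)}\to\mathcal D^{q^*}$, and (8) gives $\theta^{(t)}\to\theta^{q^*}$.

*Step 5: proof of (ii).* If a stage lasts $N$ rounds without ending, then $|h(q)|\le2\eta_N$. In stage $N$, the midpoint lies within $2^{-N}$ of a zero of $h$, so $|h(q)|\le C'2^{-N}$. Both $C$ and $C'$ are $O(1+\kappa)$, and $\kappa\le2\rho$ for GLP and TILT. By (10) or (11), the stated $N$ ensures $x\le\delta$. After freezing, the iterates converge to $(\theta^q,\mathcal D^q)$ by Step 1. ∎

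### B.9 Proof of Proposition 5.6

We use the planar Brouwer lower bound (Hirsch et al. 1989; Chen and Deng 2008). There are absolute constants $\Lambda,c_0>0$ with the following property for all sufficiently small $\eta$. Any deterministic algorithm that finds $x$ with $\|f(x)-x\|\le\eta$, for every $\Lambda$-Lipschitz $f:[0,1]^2\to[0,1]^2$, needs at least $c_0/\eta$ evaluations of $f$ in the worst case.

Let $g=L\epsilon/\Lambda$, $r=g/(3\gamma)$ and $\Theta=[0,r]^2$. Let $n_1,n_2,n_3$ be unit vectors at mutual angles of $120^\circ$. Use the loss

$$\ell(\theta;s,z)=c+\tfrac\gamma2\|\theta\|^2+g\langle n_s,\theta\rangle+Lz,$$

with $c$ large enough to make it nonnegative. For $u\in\Theta$, let $\mathcal D^u$ place group $s$ at $z=-g\langle n_s,u\rangle/L$. Under the group-wise distance, Assumption 3.1 holds with $B=0$, and $\mathcal W(\mathcal D^u,\mathcal D^{u'})\le g\|u-u'\|/L$.

The worst-group risk is $c+\frac\gamma2\|\theta\|^2+g\max_s\langle n_s,\theta-u\rangle$. The convex hull of the $n_s$ contains the disc of radius $1/2$, and $\gamma\|u\|<g/2$. So $0$ is a subgradient at $u$, and $G(\mathcal D^u)=u$.

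For any $\Lambda$-Lipschitz $f:\Theta\to\Theta$, the map $\mathrm T(\theta;\mathcal D)=\mathcal D^{f(\theta)}$ is $\epsilon$-sensitive. Each deployment reveals one value of $f$, and (4) says that $\|\theta-f(\theta)\|\le\delta$. Rescaling to the unit square shows that at least $c_0r/\delta$ deployments are needed. ∎
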